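# The exact worst-case efficiency of minimum distance estimation in exponential regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exponential regression, a minimum distance estimator is specified by a set of weights and an integrating measure. We find the best efficiency that such a choice can guarantee for all values of the regression parameter. For bounded predictors with a density, it is exactly $6/\pi^2$, the efficiency of least squares on the log responses. For finitely supported designs without a dominant point, it is exactly $3/4$. In the first case, the gross-error sensitivity of every such estimator diverges as the slope grows.

## 1 Introduction

The exponential distribution with a log-linear rate is the basic regression model of survival analysis. Maximum likelihood (ML) is efficient in this model, but one long survival time can move the estimate arbitrarily far. Least squares (LS) on the log times has efficiency $6/\pi^2\approx0.61$, and its influence function is also unbounded.

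Kim (2023) proposed a minimum distance (MD) estimator as a robust alternative. Classical MD estimators for regression use weighted empirical processes of the *residuals*. Kim uses those of the *raw responses*, which makes the distance function smooth in the parameter. He raises the choice of optimal weights but does not settle it.

With raw responses the estimator is no longer regression equivariant, so its efficiency depends on the unknown parameter. This suggests a question: *how much efficiency can be guaranteed by weights and an integrating measure chosen without knowing the parameter?*

We answer it exactly, allowing any number of weights. For continuous designs the value is $6/\pi^2$ (Theorems 2.1 and 2.3). The reason is that a growing slope forces the useful part of the influence function to become linear in the log residual, so that the Gauss–Markov bound applies. The three integrating measures used by Kim have worst-case efficiency zero, whatever the weights (Theorem 2.2). For finite designs the value is $3/4$, under a mild leverage condition (Theorem 2.4). Finally, for continuous designs no choice is robust uniformly in the parameter (Theorem 2.5).

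## 2 Minimum distance estimation

### 2.1 Literature review

The MD method goes back to Wolfowitz (1953). Parr and Schucany (1980) and Donoho and Liu (1988) studied its robustness, and Millar (1984) gave its asymptotic theory in Hilbert space. For one sample, Boos (1981) and Parr and de Wet (1981) showed how to weight the Cramér–von Mises distance to obtain efficiency. The result closest to ours is due to Koul and de Wet (1983); see also Koul (2002). They proved that weights proportional to the design are optimal for the distance based on residuals. There the variance does not depend on the parameter, so our question does not arise. The distance based on raw responses was developed by Kim (2026) for a discrete distribution and by Kim (2023) for the present model.

Related criteria use infinitely many weights. Domínguez and Lobato (2004) and Li, Lu and Song (2026) treat conditional moment restrictions, where such estimators are generally not efficient. Alquier and Gerber (2024) proved robustness of regression estimators based on the maximum mean discrepancy. For that discrepancy, Briol et al. (2019) showed that a growing kernel bandwidth produces the variance of a moment estimator. Their limit resembles our LS limit, but it concerns a given family of kernels. We know of no earlier efficiency bound of the present kind that covers all weights and integrating measures.

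The efficiency $6/\pi^2$ of LS is classical (Cox and Hinkley, 1968), as is the criterion of maximin efficiency (Gastwirth, 1966).

### 2.2 The distance function and the MD estimator

Let $(Z_i,Y_i)$, $1\le i\le n$, be independent copies of $(Z,Y)$, where $Z\in\mathbb R^q$. Put $X=(1,Z')'$, $p=q+1$ and $\beta=(\alpha,\theta')'$. Given $Z$, the response $Y$ is exponential with rate $e^{X'\beta}$. For a weight function $d:\mathbb R^q\to\mathbb R^k$ and a measure $H$ on $(0,\infty)$, define
$$
\mathcal L(\beta)=\int\Big|n^{-1/2}\sum_{i=1}^n d(Z_i)\big\{I(Y_i\le y)-1+\exp(-ye^{X_i'\beta})\big\}\Big|^2dH(y).
$$
This is the random-design form of Kim's distance, with $d_{ij}=n^{-1/2}d_j(Z_i)$. He takes $k=p$. We allow every $k\le\infty$, where $k=\infty$ means square-summable sequences.

On the log scale the model reads
$$
T:=-\log Y=X'\beta+\varepsilon .
$$
Here $\varepsilon$ is independent of $Z$ and has distribution function $G(t)=\exp(-e^{-t})$, density $g$ and variance $\sigma^2=\pi^2/6$. Its score $\ell=-g'(\varepsilon)/g(\varepsilon)$ satisfies $E\ell^2=E[\varepsilon\ell]=1$.

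Let $\nu$ be the image of $H$ under $t=-\log y$. Thus $H(y)=\log y$ corresponds to Lebesgue measure. Write $\nu[s\pm R]$ for $\nu([s-R,s+R])$, and $\|\cdot\|$ for the $L_2$ norm of a function of $(Z,\varepsilon)$. Define
$$
\eta(t)=G(t-X'\beta)-I(T<t),\qquad \Gamma(t)=E[d(Z)X'g(t-X'\beta)],
$$
$$
J=\int\Gamma(t)'\Gamma(t)\,d\nu(t),\qquad \xi=\int\Gamma(t)'d(Z)\eta(t)\,d\nu(t).
$$
We use the following assumptions. The first two hold throughout.

- **(a.1)** $Z$ is bounded and $M:=E[XX']$ is nonsingular.
- **(a.2)** $E|d(Z)|^2<\infty$.
- **(a.3)** $\int ye^{-\lambda y}dH(y)<\infty$ for some $0<\lambda<\operatorname{ess\,inf}e^{X'\beta}$.
- **(a.4)** $J$ is nonsingular.

As in Kim (2023), the MD estimator is a local minimizer. The next lemma is of the type proved by Millar (1984).

**Lemma 2.1.** *Assume (a.1)–(a.4) at the true $\beta$. Let $\hat\beta$ minimize $\mathcal L$ over a sufficiently small fixed closed ball around $\beta$. Then $\hat\beta$ is asymptotically linear with influence function $\mathrm{IF}=J^{-1}\xi$, and*
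$$
\sqrt n(\hat\beta-\beta)\Rightarrow N(0,\Sigma),\qquad \Sigma=J^{-1}E[\xi\xi']J^{-1}.
$$

*Proof.* Write $\mathcal L=\|W\|_\nu^2$, where $W$ is the weighted empirical process and the norm is that of $L_2(\nu;\mathbb R^k)$. For $s$ near the range of $X'\beta$, the functions $G(1-G)$, $g^2$ and $(g')^2$ at $t-s$ are at most $Cye^{-\lambda y}$. Hence $\|W(\beta)\|_\nu=O_p(1)$ and $E|\xi|^2<\infty$. For small $\Delta$, Taylor's theorem gives
$$
\|W(\beta+\Delta)-W(\beta)+\sqrt n\,\Gamma_n\Delta\|_\nu\le C\sqrt n\,|\Delta|^2\,n^{-1}\sum_i|d(Z_i)|.
$$
Here $\Gamma_n$ is the sample version of $\Gamma$, and it converges to $\Gamma$ by the law of large numbers.

By (a.4), with probability tending to one, $\|W(\beta+\Delta)-W(\beta)\|_\nu\ge c\sqrt n|\Delta|$ throughout a small ball. Therefore $\sqrt n(\hat\beta-\beta)=O_p(1)$. Uniformly for bounded $\sqrt n\Delta$,
$$
\mathcal L(\beta+\Delta)=\|W(\beta)-\sqrt n\,\Gamma\Delta\|_\nu^2+o_p(1).
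$$
Minimizing this strictly convex quadratic gives $\sqrt n(\hat\beta-\beta)=J^{-1}\int\Gamma'W(\beta)\,d\nu+o_p(1)$. The central limit theorem completes the proof. ∎

*Remark 2.1.* The matrix $E[\xi\xi']$ is a double integral with respect to $H$. The formula in Section 2.4 of Kim (2023) has a single integral, which omits the covariances between different values of $y$. We do not use that formula.

The Cramér–Rao bound is $M^{-1}$. We therefore define
$$
\mathrm{eff}(\beta;d,H)=\min_{a\ne0}\frac{a'M^{-1}a}{a'\Sigma a},\qquad
\mathcal E=\sup_{d,H}\ \inf_{\beta\in\mathbb R^p}\mathrm{eff}(\beta;d,H),
$$
with $\mathrm{eff}=0$ when (a.3) or (a.4) fails. Our aim is to find $\mathcal E$.

Two identities will be used repeatedly. For $\kappa\in C_c^1(\mathbb R)$ or $\kappa=g$, let $\omega_\kappa=-\kappa'(\varepsilon)/g(\varepsilon)$, so that $\omega_g=\ell$. Direct integration gives $E[\eta(t)\omega_\kappa\mid Z]=\kappa(t-X'\beta)$. By Fubini's theorem,
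$$
E[\xi\,\omega_\kappa\mid Z]=\int\Gamma(t)'d(Z)\kappa(t-X'\beta)\,d\nu(t),\qquad E[\xi X'\ell]=J. \tag{2.1}
$$

### 2.3 Asymptotic properties as the slope grows

In this subsection $d$ is fixed, and $u$ is a unit vector such that $V=u'Z$ has a density $\rho$. Let
$$
\beta_m=(\alpha_m,r_mu')',\qquad r_m\to\infty.
$$
Let $H_m$ be any measures satisfying (a.3) and (a.4) at $\beta_m$. In particular, the integrating measure may depend on the true parameter. A subscript $m$ marks the corresponding objects. After translating $\nu_m$ by $\alpha_m$, we have
$$
\Gamma_m(t)=\int B(v)g(t-r_mv)\,dv,\qquad B(v):=\rho(v)E[d(Z)X'\mid V=v].
$$
Statements about individual coefficients need one more assumption.

- **(a.5)** For each $b\ne0$ and almost every $v$, $B(v)b=0$ implies $B(v)=0$.

*Remark 2.2.* If $q=1$, then (a.5) holds for every $d$, since $X'b$ vanishes for at most one value of $V$. It also holds if $Z$ has a density and $d(Z)=w(Z)QX$, with $w\ge0$ and $Q$ nonsingular. Indeed, $B(v)b=0$ then gives $\rho(v)E[w(Z)(X'b)^2\mid V=v]=0$, while $X'b\ne0$ almost surely. This covers weights proportional to the design.

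**Lemma 2.2.** *Let $F$ be an integrable function on $\mathbb R$ with values in a separable Hilbert space, and let $|\chi(t)|\le Ce^{-|t|}$. For each $L$ and almost every $v$,*
$$
\sup_{|t-r_mv|\le L}\Big|r_m\int F(w)\chi(t-r_mw)\,dw-F(v)\int\chi\Big|\to0.
$$

*Proof.* The supremum is at most $Ce^Lr_m\int|F(w)-F(v)|e^{-r_m|w-v|}dw$. This tends to zero at every Lebesgue point of $F$. ∎

The next lemma is the main step. Note that all the $\xi_m$ are functions of $(Z,\varepsilon)$, whose law does not depend on $m$.

**Lemma 2.3.** *Let $b_m\ne0$ and $b_m/|b_m|\to b$. Suppose that $\phi_m=b_m'\xi_m$ converges weakly in $L_2$ to $\phi$. Put $N=\{v:B(v)b\ne0\}$. Then there is a function $A$ such that*
$$
\phi=A(Z)(\varepsilon-E\varepsilon)\quad\text{almost surely on }\{V\in N\}.
$$

*Proof.* Let $\gamma_m=\Gamma_mb_m$ and
$$
K_m(v)=\int_{|t-r_mv|\le1}|\gamma_m(t)|\,d\nu_m(t).
$$
For bounded $h$, put $F_h(v)=\rho(v)E[h(Z)d(Z)\mid V=v]$. By (2.1),
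$$
\rho(v)E[\phi_mh(Z)\omega_\kappa\mid V=v]=\int\gamma_m(t)'F_h(v)\,\kappa(t-r_mv)\,d\nu_m(t). \tag{2.2}
$$

*Step 1: a bound on $K_m$.* The set $N$ is bounded. By Lemma 2.2 and Egorov's theorem, there is $S_0\subset N$, with $N\setminus S_0$ of arbitrarily small measure, having the following properties:

- $\rho(v)$, $E[|d(Z)|\mid V=v]$ and $1/|B(v)b|$ are bounded on $S_0$;
- $r_m\gamma_m(t)/|b_m|\to B(v)b$ uniformly over $v\in S_0$ and $|t-r_mv|\le2$.

For such $v$ and $t$ and all large $m$, it follows that $\gamma_m(t)'B(v)b\ge c|\gamma_m(t)|$ with $c>0$. In (2.2), take $h(Z)=X'b$, so that $F_h=Bb$, and take $I_{[-1,1]}\le\kappa\le I_{[-2,2]}$. This gives $K_m(v)\le C\,E[\phi_m^2\mid V=v]^{1/2}$ almost everywhere on $S_0$. Weakly convergent sequences are bounded, so
$$
\limsup_m\int_{S_0}K_m(v)^2dv<\infty. \tag{2.3}
$$

*Step 2: test functions with integral zero.* Fix $\kappa\in C_c^1$ with $\int\kappa=0$ and support in $[-L,L]$. Apply Lemma 2.2 with $F=I_{S_0}$ and $\chi=I_{[-1,1]}$, and then Egorov's theorem. We obtain $S_1\subset S_0$, with $S_0\setminus S_1$ of arbitrarily small measure, such that for large $m$
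$$
\mathrm{Leb}\{v\in S_0:|t-r_mv|\le1\}\ge1/r_m\quad\text{for all }t\in r_mS_1+[-L,L]. \tag{2.4}
$$
Let $h$ be bounded and vanish off $\{V\in S_1\}$, and put
$$
R_m(t)=r_m\int F_h(v)\kappa(t-r_mv)\,dv.
$$
These functions are uniformly bounded and vanish off $r_mS_1+[-L,L]$. Integrating (2.2), and then using (2.4) and Fubini's theorem, we get
$$
|E[\phi_mh(Z)\omega_\kappa]|\le\frac1{r_m}\int|R_m||\gamma_m|\,d\nu_m
\le\int_{S_0}K_m(v)\sup_{|t-r_mv|\le1}|R_m(t)|\,dv.
$$
Since $\int\kappa=0$, Lemma 2.2 shows that the supremum tends to zero almost everywhere. By (2.3), the Cauchy–Schwarz inequality and bounded convergence, the right side tends to zero. Hence $E[\phi h(Z)\omega_\kappa]=0$.

*Step 3: conclusion.* The function $h$ is arbitrary, and the sets $S_1$ exhaust $N$ up to a null set. Thus $\int\phi(Z,t)\kappa'(t)\,dt=0$ almost surely on $\{V\in N\}$. Let $\kappa$ run through the derivatives of a countable dense family of test functions. Then the second distributional derivative of $\phi(Z,\cdot)$ vanishes, so this function is affine. Finally, $E[\phi\mid Z]=0$, because the same holds for every $\phi_m$. ∎

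We apply the lemma to $\phi_m=a_m'\mathrm{IF}_m$, that is, to $b_m=J_m^{-1}a_m$, in two cases:

- **(I)** $a_m=M\hat b_m$, where $\hat b_m$ is a unit eigenvector of $M^{-1}J_m$. Then $b_m/|b_m|=\hat b_m$.
- **(II)** $a_m=a\ne0$ is fixed, and (a.5) holds.

**Lemma 2.4.** *In case (I) or (II), suppose that $\|\phi_m\|$ is bounded. Then, along a subsequence, $a_m\to a\ne0$, the hypotheses of Lemma 2.3 hold, and*
$$
E[A(Z)^2I(V\in N)]\ge a'M^{-1}a>0.
$$

*Proof.* The subsequence exists by compactness and weak compactness. Let $c=M^{-1}a$. We have $B(v)c=0$ for almost every $v\notin N$. In case (I) this is because $c=b$, and in case (II) it follows from (a.5).

By (2.2) with $\kappa=g$ and $h(Z)=X'c$, the event $\{V\notin N\}$ contributes nothing to $E[\phi_mX'c\,\ell]$. That expectation equals $a_m'c$ by (2.1). Passing to the limit gives
$$
a'M^{-1}a=E[\phi\,X'c\,\ell\,I(V\in N)]=E[A(Z)X'c\,I(V\in N)].
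$$
Since $E(X'c)^2=a'M^{-1}a$, the Cauchy–Schwarz inequality proves the claim. ∎

**Theorem 2.1.** *For every $d$ and every sequence $H_m$ as above,*
$$
\limsup_m\mathrm{eff}(\beta_m;d,H_m)\le6/\pi^2.
$$
*If (a.5) holds, then $\liminf_m a'\Sigma_ma\ge(\pi^2/6)\,a'M^{-1}a$ for every $a$.*

*Proof.* In case (I) or (II), consider any subsequence along which $a_m'\Sigma_ma_m=\|\phi_m\|^2$ is bounded. By Lemmas 2.3 and 2.4, along a further subsequence,
$$
\liminf\|\phi_m\|^2\ge\|\phi\|^2\ge\sigma^2E[A(Z)^2I(V\in N)]\ge\sigma^2a'M^{-1}a.
$$
Case (I) gives the first claim, and case (II) the second. ∎

Kim's estimators MD1, MD2 and MD3 use $H(y)=y$, $H(y)=1-e^{-\lambda_*y}$ and a mixture of the two. These measures fall far short of the bound.

**Theorem 2.2.** *Let $\alpha_m=\alpha$ be fixed, and let $H$ be one of these three measures. Then $\mathrm{eff}(\beta_m;d,H)\to0$ for every $d$. If (a.5) holds, then $a'\Sigma_ma\to\infty$ for every $a\ne0$.*

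*Proof.* There is an injective Borel function $\chi$ on $\mathbb R\setminus\{0\}$ such that
$$
\frac{\nu[\alpha+r_mv\pm1]}{\nu[\alpha+r_mw\pm1]}\to0\quad\text{whenever }\chi(v)<\chi(w).
$$
For MD1 and MD3, the density of $\nu$ lies between two positive multiples of $e^{-t}$, and we take $\chi(v)=-v$. For MD2 it is $\lambda_*e^{-t}\exp(-\lambda_*e^{-t})$, and we take $\chi(v)=1/v$ for $v>0$ and $\chi(v)=v$ for $v<0$.

If either claim fails, Lemma 2.4 applies along a subsequence. Take $S_0$ and $K_m$ from the proof of Lemma 2.3. For $v\in S_0$,
$$
K_m(v)\sim r_m^{-1}|b_m|\,|B(v)b|\,\nu[\alpha+r_mv\pm1].
$$
For almost every $v\in S_0$, the set $\{w\in S_0:\chi(w)>\chi(v)\}$ has positive measure. If $K_m(v)\not\to0$, then $K_m\to\infty$ on that set along a subsequence. This contradicts (2.3) by Fatou's lemma. Thus $K_m\to0$ almost everywhere on $S_0$, and (2.3) gives $\int_{S_0}K_m\to0$.

Now take $\kappa$ supported in $[-1,1]$ with $\int\kappa=1$, so that $E[\varepsilon\omega_\kappa]=1$. For bounded $h$ vanishing off $\{V\in S_0\}$, (2.2) yields
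$$
E[A(Z)h(Z)]=\lim E[\phi_mh(Z)\omega_\kappa]=0.
$$
Hence $A=0$ on $\{V\in N\}$, which contradicts Lemma 2.4. ∎

### 2.4 Asymptotic variance under the optimal choice

We now show that $6/\pi^2$ can be approached for all $\beta$ simultaneously. Put $\psi_s=G(\varepsilon+s)-EG(\varepsilon+s)$. When $H(y)=\log y$, integrating over $t$ in the definition of $\xi$ gives
$$
\xi=\int x\,d(z)'d(Z)\,\psi_{\theta'(Z-z)}\,dP_Z(z),\qquad x=(1,z')'. \tag{2.5}
$$
Let $\varphi$ be the standard normal density. For $\tau\ge0$, define
$$
\Psi_\tau=\int\psi_{\tau s}\,\varphi(s)\,ds,\qquad c_\tau=E[\Psi_\tau\ell],\qquad \mathcal V(\tau)=\|\Psi_\tau\|^2/c_\tau^2.
$$

**Lemma 2.5.** *We have $\|\psi_s\|\le e^{-|s|/2}$, and $c_\tau\ge c/(1+\tau)$ for some $c>0$. Moreover,*
$$
\mathcal V(0)=4/3\le\mathcal V(\tau)\le\pi^2/6,
$$
*and $\mathcal V(\tau)\to4/3$ as $\tau\to0$.*

*Proof.* Note that $G(\varepsilon+s)=\exp(-e^{-s}e^{-\varepsilon})$, where $e^{-\varepsilon}$ is standard exponential. With $P=1/(1+e^s)$ and $\tilde P=1/(1+e^{\tilde s})$, its Laplace transform gives
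$$
E[\psi_s\psi_{\tilde s}]=\frac{P(1-P)\tilde P(1-\tilde P)}{1-P\tilde P},\qquad E[\psi_s\ell]=P(1-P).
$$
In particular, $\|\psi_s\|^2=P^2(1-P)/(1+P)\le e^{-|s|}$ and $\mathcal V(0)=4/3$. Restricting the integral for $c_\tau$ to $|s|\le1/(1+\tau)$ gives its lower bound.

For $\tau>0$, change variables from $s$ to $P$, using $|dP|=P(1-P)\,ds$. Let $p_\tau$ be the probability density on $(0,1)$ proportional to $\varphi(\tau^{-1}\log\{P/(1-P)\})$. Then
$$
\mathcal V(\tau)=\iint\frac{p_\tau(P)p_\tau(\tilde P)}{1-P\tilde P}\,dP\,d\tilde P
=\sum_{j=0}^\infty\Big(\int_0^1P^jp_\tau(P)\,dP\Big)^2.
$$
The density $p_\tau$ is symmetric about $1/2$ and decreases in $|P-1/2|$, whereas $P^j+(1-P)^j$ is nondecreasing in $|P-1/2|$. Jensen's inequality and Chebyshev's integral inequality therefore give
$$
2^{-j}\le\int_0^1P^jp_\tau(P)\,dP\le\int_0^1P^j\,dP=\frac1{j+1}.
$$
Summing the squares proves both bounds. As $\tau\to0$, $p_\tau$ concentrates at $1/2$, and dominated convergence gives the limit. ∎

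Suppose that $Z$ has a density $f$, chosen so that $\mathcal Z=\{f>0\}$ is bounded. For $0<\delta\le1$, let $\varphi_\delta$ be the $N(0,\delta^2I_q)$ density. We build the weights from the standard Taylor features of the Gaussian kernel (Steinwart, Hush and Scovel, 2006). For multi-indices $\mathbf j$ with $|\mathbf j|\le D$, set
$$
d^\delta_{\mathbf j}(z)=\frac{(2\pi\delta^2)^{-q/4}}{\sqrt{f(z)}}\,e^{-|z|^2/(2\delta^2)}\,\frac{(z/\delta)^{\mathbf j}}{\sqrt{\mathbf j!}},\qquad z\in\mathcal Z. \tag{2.6}
$$
As $D\to\infty$, the kernel $k_\delta(z,\tilde z)=\sqrt{f(z)f(\tilde z)}\,d^\delta(z)'d^\delta(\tilde z)$ converges to $\varphi_\delta(z-\tilde z)$ uniformly on $\mathcal Z^2$. Fix a finite $D$ for which the error is at most $\delta$. These weights satisfy (a.2), because $\mathcal Z$ is bounded.

**Theorem 2.3.** *Suppose that $Z$ has a density. With the weights (2.6) and $H(y)=\log y$,*
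$$
\sup_{\beta\in\mathbb R^p}\big|\Sigma-\mathcal V(\delta|\theta|)M^{-1}\big|\to0\quad\text{as }\delta\to0. \tag{2.7}
$$
*Consequently, $\mathcal E=6/\pi^2$.*

*Proof.* Let $\tau=\delta|\theta|$ and $U(z)=\sqrt{f(z)}\,x$, so that $U\in L_2(\mathbb R^q)$. Its modulus of continuity
$$
\Omega(s)=\sup_{|y|\le s}\|U(\cdot-y)-U\|_{L_2(\mathbb R^q)}
$$
is bounded and nondecreasing, and it tends to zero as $s\to0$. At $Z=z\in\mathcal Z$, (2.5) and the definition of $\Psi_\tau$ give
$$
\sqrt{f(z)}\,(\xi-x\Psi_\tau)=\int\big\{k_\delta(z,z-y)U(z-y)-\varphi_\delta(y)U(z)\big\}\psi_{\theta'y}\,dy.
$$
By Minkowski's integral inequality and Lemma 2.5,
$$
\|\xi-X\Psi_\tau\|\le\int\varphi_\delta(y)\Omega(|y|)e^{-|\theta'y|/2}dy+C\delta\int_{|y|\le\operatorname{diam}\mathcal Z}e^{-|\theta'y|/2}dy.
$$
The second term is at most $C\delta/(1+|\theta|)\le C\delta/(1+\tau)$.

In the first term, write $y=\delta(y_1,y_\perp)$ with the first axis along $\theta$. Use $\varphi(y_1)\le e^{-|y_1|/2}$ and substitute $s=(1+\tau)y_1$. The term is then at most
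$$
\frac1{1+\tau}\int e^{-|s|/2}\,E\,\Omega(\delta|s|+\delta|N_\perp|)\,ds,
$$
where $N_\perp$ is standard normal in $\mathbb R^{q-1}$. The last integral does not depend on $\beta$, and it tends to zero with $\delta$.

Since $c_\tau\ge c/(1+\tau)$, we conclude that
$$
\sup_\beta\|\xi/c_\tau-X\Psi_\tau/c_\tau\|\to0.
$$
Also $\|\Psi_\tau/c_\tau\|\le\sigma$. Using (2.1), we obtain $J/c_\tau\to M$ and $E[\xi\xi']/c_\tau^2-\mathcal V(\tau)M\to0$, both uniformly in $\beta$. Thus (a.4) holds at every $\beta$ for small $\delta$, and (2.7) follows.

Lemma 2.5 now gives $\mathcal E\ge6/\pi^2$, and Theorem 2.1 gives the reverse inequality. ∎

*Remark 2.3.* By (2.7), the efficiency tends to $3/4$ as $\delta\to0$, uniformly over any bounded set of slopes. The value $6/\pi^2$ thus describes weights that are fixed without a bound on the slope.

We turn to designs with finite support. The next lemma shows that a measure which always beats $3/4$ must grow exponentially in one direction. Its proof averages over translations, as in the Hunt–Stein argument.

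**Lemma 2.6.** *Suppose that $\mathrm{eff}(\beta;d,H)\ge e_0>3/4$ whenever $\theta=0$. Then there are $L>0$ and $\iota\in\{-1,1\}$ such that $\mu(s):=\nu[s\pm L]$ is positive and has the following properties:*

1. *For each $R$, $\nu[s\pm R]\le C_R\,\mu(s)$ for all $s$.*
2. *$\mu(\iota s)/\mu(\iota\tilde s)\to0$ as $\tilde s-s\to\infty$ with $s\ge0$.*

*Proof.* At $\beta=(s,0')'$, put $\zeta_s=\int g(t-s)\eta(t)\,d\nu(t)$, which is a function of $\varepsilon$ alone. Then $\mathrm{IF}=A(Z)\zeta_s/E[\zeta_s\ell]$ for a vector $A(Z)$ with $E[A(Z)X']=I_p$. This implies $E[AA']\succeq M^{-1}$, and hence
$$
E[\zeta_s\ell]\ge\sqrt{e_0}\,\|\zeta_s\|>0\quad\text{for all }s.
$$

Take $\chi\in C^1$ with $I_{[-1/2,1/2]}\le\chi\le I_{[-1,1]}$, and put
$$
\kappa_1=g\,\chi(\cdot/L),\qquad\kappa_2=\sqrt3\,G(1-G)\,\chi(\cdot/L).
$$
Let $L\to\infty$. Since $G(1-G)\le g$, we have $\omega_{\kappa_1}\to\ell$ and $\omega_{\kappa_2}\to\sqrt3\{2G(\varepsilon)-1\}$ in $L_2$. The latter limit has norm one. Also $\int g\kappa_1\to1/4$ and $\int g\kappa_2\to\sqrt3/6$. Define
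$$
Q_i(s)=E[\zeta_s\omega_{\kappa_i}]=\int(g\kappa_i)(t-s)\,d\nu(t).
$$
Uniformly in $s$, we have $Q_1(s)\ge(\sqrt{e_0}-o(1))\|\zeta_s\|$ and $Q_2(s)\le(1+o(1))\|\zeta_s\|$. Because $\sqrt{e_0}\cdot\sqrt3/6>1/4$, we can fix $L$ and $c_1,c_2>0$ such that
$$
Q_1(s)\ge c_1\|\zeta_s\|,\qquad Q_1(s)\ge c_2Q_2(s),\qquad \varrho:=c_2\frac{\int g\kappa_2}{\int g\kappa_1}>1.
$$
For $\kappa\in C_c^1$ with $\kappa\ge I_{[-R,R]}$, the first inequality gives
$$
\nu[s\pm R]\le C\,E[\zeta_s\omega_\kappa]\le C'\|\zeta_s\|\le C_R\,\mu(s).
$$
This proves property 1 and the positivity of $\mu$.

Integrating $Q_1\ge c_2Q_2$ over $[s-R-L,s+R+L]$ gives $\nu[s\pm(R+2L)]\ge\varrho\,\nu[s\pm R]$. Hence $\nu[s\pm(2j+1)L]\ge\varrho^j\mu(s)$. Choose $j$ with $\varrho^j\ge2(2j+1)$, and set $R_0=2jL$. Covering the last interval by $2j+1$ intervals of length $2L$ shows that every $s$ has a point $\tilde s$ within distance $R_0$ with $\mu(\tilde s)\ge2\mu(s)$.

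Iterating from $s_0=0$ gives a sequence $s_i$, with steps at most $R_0$, along which $\mu$ at least doubles at each step. Since $\mu$ is locally bounded, $s_i$ tends to $+\infty$ or to $-\infty$. Let $\iota$ be that sign.

For $0\le s<\tilde s$, consider the first terms of the sequence $\iota s_i$ that reach $s$ and $\tilde s$. They lie within $R_0$ of these points, and they are at least $(\tilde s-s)/R_0-1$ steps apart. Property 1 then gives $\mu(\iota\tilde s)\ge c\,2^{(\tilde s-s)/R_0}\mu(\iota s)$, which proves property 2. ∎

**Theorem 2.4.** *Let $Z$ take finitely many values $z_j$ with probabilities $w_j>0$, and put $x_j=(1,z_j')'$. Suppose that every leverage $w_jx_j'M^{-1}x_j$ is at most $3/4$. Then $\mathcal E=3/4$. This value is attained by $d_j(z)=w_j^{-1/2}I(z=z_j)$ and $H(y)=\log y$.*

*Proof.* For the stated choice, (2.5) gives $\xi=X\psi_0$. Hence $\Sigma=(4/3)M^{-1}$ for all $\beta$.

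Suppose that some pair $(d,H)$ has efficiency at least $e_0>3/4$ for all $\beta$. Take $L$ and $\iota$ from Lemma 2.6. Choose $\beta^*$ so that the numbers $\iota x_j'\beta^*$ are positive and distinct. Put $\beta_m=m\beta^*$ and $s_{mj}=x_j'\beta_m$.

Define $a_m$, $b_m$ and $\phi_m$ as in case (I). Along a subsequence, $b_m/|b_m|\to b$ and $\phi_m\to\phi$ weakly, with
$$
\|\phi\|^2\le b'Mb/e_0,\qquad E[\phi\,X'b\,\ell]=b'Mb. \tag{2.8}
$$
Only indices in $N=\{j:d(z_j)\ne0,\ x_j'b\ne0\}$ contribute to the last expectation, so $N$ is not empty. Let $j^*$ maximize $\iota x_j'\beta^*$ over $N$.

The points $s_{mj}$ move apart. Therefore $\Gamma_m(s_{mj}+t)b_m/|b_m|\to w_jd(z_j)(x_j'b)g(t)$ uniformly for bounded $t$. For $j\in N$ and nonnegative $\kappa\in C_c^1$, (2.1) gives
$$
E[\phi_m\omega_\kappa\mid Z=z_j]=(1+o(1))\,|b_m|\,w_j|d(z_j)|^2(x_j'b)\int(g\kappa)(t-s_{mj})\,d\nu(t).
$$
The left side is bounded. Taking $j=j^*$ and $\kappa\ge I_{[-L,L]}$ shows that $|b_m|\mu(s_{mj^*})=O(1)$. For every other $j\in N$, Lemma 2.6 then makes the right side tend to zero. Thus $\phi(z_j,\cdot)$ is constant, and it vanishes because its mean is zero.

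Only $j^*$ remains in (2.8). By the Cauchy–Schwarz inequality and the leverage condition,
$$
(b'Mb)^2\le\|\phi\|^2\,w_{j^*}(x_{j^*}'b)^2\le\frac{b'Mb}{e_0}\cdot\frac34\,b'Mb.
$$
This contradicts $e_0>3/4$. ∎

### 2.5 Robustness of the MD estimator

For bounded weights, (a.3) and (a.4) make the influence function bounded over the support of $(Z,Y)$. The gross-error sensitivity to outlying responses (Hampel et al., 1986) is thus finite at each parameter value. It is never uniformly bounded for a continuous design.

**Theorem 2.5.** *In the setting of Section 2.3, $\operatorname{ess\,sup}|\mathrm{IF}_m|\to\infty$ for every $d$ and every sequence $H_m$. If (a.5) holds, then $\operatorname{ess\,sup}|a'\mathrm{IF}_m|\to\infty$ for every $a\ne0$.*

*Proof.* Otherwise $|\phi_m|\le C$ along a subsequence, in case (I) or (II) respectively. Every weak limit then satisfies $|\phi|\le C$. Since $\varepsilon$ is unbounded, Lemma 2.3 forces $A=0$ on $\{V\in N\}$. This contradicts Lemma 2.4. ∎

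## 3 Computation and comparison

### 3.1 Computational aspects

With $H(y)=\log y$, the distance function is still smooth and explicit. Let $\lambda_i=e^{X_i'\beta}$ and $E_1(x)=\int_x^\infty e^{-s}s^{-1}ds$, and let $\gamma$ be Euler's constant. Expand the square in $\mathcal L$, integrate over $y>y_0$, and let $y_0\to0$ using $E_1(x)=-\gamma-\log x+o(1)$. This gives
$$
\mathcal L(\beta)=\frac1n\sum_{i,j}d(Z_i)'d(Z_j)\Big\{\gamma+\log\frac{\lambda_i\lambda_j(Y_i\wedge Y_j)}{\lambda_i+\lambda_j}+E_1(\lambda_iY_j)+E_1(\lambda_jY_i)\Big\}.
$$
Gradient methods therefore remain available. The slope estimate also does not depend on the unit of time.

### 3.2 Comparison of estimators

Table 1 collects the worst-case efficiencies. All entries are exact.

| Estimator | Design | Worst-case efficiency |
|---|---|---|
| MD1, MD2 or MD3, any weights | with a density | $0$ |
| MD, supremum over $d$ and $H$ | with a density | $6/\pi^2$ |
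| MD, maximum over $d$ and $H$ | finite, leverages at most $3/4$ | $3/4$ |
| LS on $-\log Y-\gamma$ | any | $6/\pi^2$ |
| ML | any | $1$ |

*Table 1: Infimum over $\beta$ of the asymptotic efficiency.*

For example, let one predictor be uniform on $m$ equally spaced points of an interval. The largest leverage is $1/m+3(m-1)/\{m(m+1)\}$, which is at most $0.7$ for $m\ge4$. Hence $\mathcal E=3/4$ for every $m\ge4$, although $\mathcal E=6/\pi^2$ for the limiting uniform design.

Some condition on the leverages is needed in Theorem 2.4. If the design has exactly $p$ points, all leverages equal one, and indicator weights split $\mathcal L$ into $p$ one-sample distances. For $H(y)=y$ and unit rate, the one-sample estimating function is $3/4-(1+Y)e^{-Y}$. Its variance is $29/432$, and its covariance with the score has absolute value $1/4$. By scale equivariance, the efficiency is $27/29$ for every $\beta$.

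## 4 Conclusion

Using raw responses in place of residuals makes the distance function smooth, and we have computed what this costs. For a continuous design, the best guaranteed efficiency is that of least squares on the log times, and the influence function cannot be bounded uniformly in the parameter. For a finite design without a dominant point, the best guarantee is $3/4$. In both cases the measure $dy/y$ suffices.

The upper bounds hold for any number of weights, including Kim's $k=p$. The matching constructions generally use more than $p$ weights and depend on the law of the predictors. The exact value under the restriction $k=p$ remains open. Weights that depend on a preliminary estimate, or whose number grows with $n$, lie outside the class studied here.
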